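# Rényi Entropy Bounds of Every Order for a Markov Random Subfield

Claude

*Autonomous unpublished manuscript*

Abstract— **Reyes and Neuhoff showed that a subfield $X_U$ of a positively correlated Markov random field (MRF) has no more Shannon entropy than the MRF obtained by deleting all sites outside $U$. Under the same correlation hypothesis, we prove this for the Rényi entropy of every order $\alpha\in[0,\infty]$, and hence for every additive Schur-concave entropy. These bounds follow from the monotonicity of one function of one variable. We show that this monotonicity characterizes, up to closure, the pairs of distributions that can occur. For ferromagnets with pair interactions and arbitrary finite symmetric alphabets we prove more: every Rényi entropy of order $\alpha\ge1$ of every subfield is nonincreasing in every parameter, with a divergence remainder. Once three-spin interactions are allowed, this stronger property holds at a finite positive order if and only if the order is an integer greater than one.**

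## I. Introduction

A Markov random field (MRF) on a graph $G=(V,E)$ is specified by local potentials, but its marginal on a subset $U\subset V$ usually has no local description. A convenient substitute is the *reduced MRF*, which keeps only the potentials inside $U$. Motivated by cutset coding of images, Reyes and Neuhoff [1] showed that if the potentials are positively correlated, the Shannon entropy of the reduced MRF bounds that of the marginal from above.

Shannon entropy governs average code length. Exponential moments of code length, guessing moments, and the error probability of a fixed-length code are governed by Rényi entropies [7]–[9], which a bound on Shannon entropy does not control. In this paper we extend the theorem of [1] to all Rényi orders, and determine everything that positive correlation implies about the marginal and the reduced MRF as a pair. We then ask whether the bound improves when more of the graph is retained. For pair ferromagnets it does, at every real order $\alpha\ge1$. Under positive correlation alone it need not, even for Shannon entropy.

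We use the exponential family representation. Each site $i$ of the finite set $V$ has a finite alphabet $\mathcal X_i$. Each $e\in E$ carries a statistic $t_e$ depending on the sites of $e$, and

$$p(\mathbf x;\theta)=\exp\{\langle\theta,t(\mathbf x)\rangle-\Phi(\theta)\},$$

where $\Phi$ is the log-partition function. In [1] each $e$ is a pair of sites. We allow any finite list of nonempty sets of sites, possibly with repetitions.

The bound of [1] was developed further in work on cutset and row-centric coding [2]–[4], and monotonicity of entropy on Ising trees was studied in [5]. Marcus and Pavlov [6] gave computable bounds on the entropy of stationary MRFs. These works concern Shannon entropy. For Ising ferromagnets, the integer orders $\alpha\ge2$ follow directly from Griffiths' inequalities [10], [11], as we recall in Section VI. We know of no earlier subfield comparison at non-integer orders.

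Our method is to bound the entropy of the marginal by its Rényi cross entropy with a simpler model, a quantity taken from Sundaresan's work on mismatched guessing [9]. What remains is to compare two expectations. For pair ferromagnets we do this by combining the duplicate variables of Ginibre [12] and Lebowitz [13] with the FKG inequality [14]. The proof sketched in [1] instead compares exponential parameters component by component. Section VII shows that this comparison, Theorem 5.2 of [1], can fail, so our argument also supplies a complete proof of the original bound.

Section II collects definitions and known tools, and Section III states the results. Section IV proves the monotonicity properties that we need, and Section V derives the entropy bounds. Section VI proves the converses. Section VII gives two examples.

## II. Background

Logarithms are natural, and $\preceq$ denotes the componentwise order. We have

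$$\frac{\partial}{\partial\theta_e}\mathbb E_\theta[F]=\operatorname{cov}_\theta(t_e,F),\qquad \frac{\partial^2\Phi}{\partial\theta_e\partial\theta_f}=\operatorname{cov}_\theta(t_e,t_f).\tag{1}$$

As in [1], $t$ is *positively correlated* if $\operatorname{cov}_\theta(t_e,t_f)\ge0$ for all $e,f\in E$ and all $\theta\succeq0$.

Let $P$ and $Q$ be positive distributions on a finite set. For $\alpha\in(0,\infty)\setminus\{1\}$, the Rényi entropy and cross entropy are

$$H_\alpha(P)=\frac1{1-\alpha}\log\sum_xP(x)^\alpha,$$

$$H_\alpha(P,Q)=\frac{\alpha}{1-\alpha}\log\sum_xP(x)Q(x)^{\alpha-1}+\log\sum_xQ(x)^\alpha .$$

The entropies $H_0$, $H_1$ and $H_\infty$ are defined by continuity, so that $H_1$ is Shannon entropy. We set $H_1(P,Q)=-\sum P\log Q$. For $0<\alpha<\infty$,

$$H_\alpha(P,Q)\ge H_\alpha(P),\quad\text{with equality if and only if }P=Q.\tag{2}$$

For $\alpha>1$ this is Hölder's inequality applied to $\sum PQ^{\alpha-1}$. For $\alpha<1$ it is Hölder's inequality applied to $\sum(PQ^{\alpha-1})^\alpha(Q^\alpha)^{1-\alpha}$. For $\alpha=1$ it is Gibbs' inequality. The difference

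$$I_\alpha(P,Q)=H_\alpha(P,Q)-H_\alpha(P)$$

is the divergence studied in [9], and $I_1$ is the Kullback–Leibler divergence.

A function $g$ on a finite product of totally ordered finite sets is *supermodular* if $g(x\vee y)+g(x\wedge y)\ge g(x)+g(y)$. Equivalently, its mixed second differences in each pair of distinct coordinates are nonnegative. We use two standard facts about such $g$.

* *FKG inequality* [14]. Under the distribution proportional to $e^g$, any two nondecreasing functions have nonnegative covariance.
* *Marginalization* [15]. If $e^g$ is summed over some coordinates, the logarithm of the sum is supermodular in the others.

A *Griffiths ferromagnet* has alphabets $\{-1,1\}$ and statistics $t_e=\prod_{i\in e}x_i$. Griffiths' inequalities [10], [11] state that, for $\theta\succeq0$, products of spins have nonnegative means and nonnegative covariances. In particular, $t$ is positively correlated.

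A *pair ferromagnet* has alphabets $\mathcal X_i=-\mathcal X_i\subset\mathbb R$, and each $t_e$ is of one of three types:

* (F1) a supermodular function of two sites that is odd in each argument separately;
* (F2) an even function of one site that is nondecreasing on the nonnegative letters;
* (F3) an odd nondecreasing function of one site.

The basic examples are $x_ix_j$, $x_i^2$ and $x_i$. The class thus contains the ferromagnetic Ising models of every spin, on every finite graph, with nonnegative external fields.

## III. Setup and Statement of Main Results

Fix $\theta\succeq0$ and a nonempty $U\subset V$. Let $E_U$ consist of the $e\in E$ contained in $U$, and write $\theta=(\theta_U,\theta^c)$ accordingly. Let $p=p_\theta$ be the marginal distribution of $X_U$. For $\eta\in\mathbb R^{E_U}$, let

$$q_\eta(x_U)=\exp\{\langle\eta,t_U(x_U)\rangle-\Phi_U(\eta)\}$$

be the reduced MRF on $G_U=(U,E_U)$, and put $q=q_{\theta_U}$. Define

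$$R(s)=\frac{\sum_xp(x)q(x)^{s-1}}{\sum_xq(x)^s},\qquad s\ge0.\tag{3}$$

Note that $R(1)=1$. Put $\Delta_\alpha=\frac{\alpha}{\alpha-1}\log R(\alpha)$ for $\alpha\ne1$, and $\Delta_1=R'(1)$.

**Theorem 3.1:** *Let $t$ be positively correlated. Then $R$ is nondecreasing on $[0,\infty)$. For every $0<\alpha<\infty$ we have $\Delta_\alpha\ge0$ and*

$$H_\alpha(q)-\Delta_\alpha\ \ge\ \inf_\eta H_\alpha(p,q_\eta)\ \ge\ H_\alpha(p).\tag{4}$$

*Moreover, $H_\alpha(q)\ge H_\alpha(p)$ for all $\alpha\in[0,\infty]$, and this inequality is strict for $0<\alpha<\infty$ unless $p=q$.*

At $\alpha=1$ the middle term of (4) is $\inf_\eta\{\Phi_U(\eta)-\langle\eta,\mathbb E_\theta t_U\rangle\}$, which is the entropy of the moment-matching reduced MRF [17]. Thus the case $\alpha=1$ contains both inequalities of Theorem 3.1 in [1]. Minimality of $t$, which is assumed there, is not needed.

The next result shows that the condition on $R$ cannot be strengthened.

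**Theorem 3.2:** *Let $p$ and $q$ be any positive distributions on a finite set for which (3) is nondecreasing on $[0,\infty)$. Then there is a sequence of positively correlated MRFs and subfields whose reduced MRFs equal $q$ and whose marginals converge to $p$.*

For pair ferromagnets, $q$ can be replaced by the marginal of any weaker model.

**Theorem 3.3:** *For a pair ferromagnet, let $0\preceq\theta'\preceq\theta$. For every nonempty $U\subset V$ and every real $\alpha\ge1$,*

$$H_\alpha(p_{\theta'})\ \ge\ H_\alpha(p_\theta)+I_\alpha(p_\theta,p_{\theta'}).\tag{5}$$

*In particular, for $\alpha\in[1,\infty]$, the entropy $H_\alpha(p_\theta)$ is nonincreasing in every $\theta_e$, whether or not $e$ meets $U$.*

This is not a consequence of positive correlation, or of Griffiths' inequalities alone.

**Theorem 3.4:** *Let $0<\alpha<\infty$. The entropy $H_\alpha(p_\theta)$ is nonincreasing in $\theta\succeq0$, for every Griffiths ferromagnet and every $U$, if and only if $\alpha\in\{2,3,\dots\}$. For every other $\alpha$, including $\alpha=1$, there is a counterexample in which each interaction involves at most three spins.*

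## IV. Monotonicity

We begin with the property that needs only positive correlation.

**Lemma 4.1:** *If $t$ is positively correlated, then $R$ is nondecreasing on $[0,\infty)$.*

*Proof:* From the definitions,

$$\log\sum_x pq^{s-1}=\Phi(s\theta_U,\theta^c)-\Phi(\theta_U,\theta^c)-(s-1)\Phi_U(\theta_U),$$

$$\log\sum_x q^s=\Phi_U(s\theta_U)-s\Phi_U(\theta_U).$$

The difference $\Phi(\eta,0)-\Phi_U(\eta)$ does not depend on $\eta$. Subtracting therefore gives

$$\log R(s)=\Phi(s\theta_U,\theta^c)-\Phi(s\theta_U,0)-\Phi(\theta_U,\theta^c)+\Phi(\theta_U,0).$$

By (1),

$$\frac{d}{ds}\log R(s)=\int_0^1\sum_{e\in E_U}\sum_{f\notin E_U}\theta_e\theta_f\operatorname{cov}_{(s\theta_U,\,v\theta^c)}(t_e,t_f)\,dv\ \ge0.\qquad\blacksquare$$

For the rest of this section the alphabets are symmetric subsets of $\mathbb R$. Call a function $g$ *attractive* if

1. $g(-x)=g(x)$;
2. $g$ is supermodular;
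3. for each site $i$ and each value $x_{-i}$ of the other coordinates, $g(u,x_{-i})+g(-u,x_{-i})$ is nondecreasing in $u\in\mathcal X_i\cap[0,\infty)$.

Attractive functions form a convex cone containing all statistics of types (F1) and (F2). An attractive function of $x_U$ is also attractive as a function of $\mathbf x$.

Let $a,b\ge0$ satisfy $a\pm b\in\mathcal X_i$. To *split* site $i$ is to substitute $x_i=a\xi_i+b\zeta_i$, where $\xi_i,\zeta_i\in\{-1,1\}$ are two new coordinates. The mixed difference of $g$ in $(\xi_i,\zeta_i)$ is

$$g(a+b,x_{-i})+g(-a-b,x_{-i})-g(a-b,x_{-i})-g(b-a,x_{-i}).\tag{6}$$

Condition 3 says exactly that (6) is nonnegative for every such $a,b$. Mixed differences in coordinates belonging to different sites remain nonnegative after splitting, because $x_i$ is nondecreasing in $\xi_i$ and in $\zeta_i$. Hence *an attractive function remains supermodular when any set of sites is split*.

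**Lemma 4.2:** *If $g$ is attractive, then so is $g_U(x_U)=\log\sum_{x_{V\setminus U}}e^{g(\mathbf x)}$.*

*Proof:* Condition 1 follows from the symmetry of the alphabets, and condition 2 from marginalization. For condition 3, split a site $i\in U$ and then sum over $x_{V\setminus U}$. By marginalization, the split version of $g_U$ is supermodular. Thus (6) is nonnegative for $g_U$. $\blacksquare$

The following inequality has the form of Griffiths' second inequality, but places no sign condition on the coefficients of the observable.

**Theorem 4.3:** *Consider a pair ferromagnet with statistics of types (F1) and (F2) only. For every $\theta\succeq0$, every $e\in E$ and every attractive $g$,*

$$\operatorname{cov}_\theta(t_e,\exp g)\ge0\qquad\text{and}\qquad\operatorname{cov}_\theta(t_e,g)\ge0.$$

*Proof:* The second inequality follows by applying the first to $\lambda g$, dividing by $\lambda$, and letting $\lambda\downarrow0$. The first covariance is a positive multiple of

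$$\sum_{\mathbf x,\mathbf x'}\big(t_e(\mathbf x)-t_e(\mathbf x')\big)\exp\{\langle\theta,t(\mathbf x)+t(\mathbf x')\rangle+g(\mathbf x)\}.\tag{7}$$

Group the pairs $(\mathbf x,\mathbf x')$ according to the values $a_i=|x_i+x_i'|/2$ and $b_i=|x_i-x_i'|/2$, $i\in V$. The members of a group are given by

$$x_i=a_i\xi_i+b_i\zeta_i,\qquad x_i'=a_i\xi_i-b_i\zeta_i,\qquad \xi,\zeta\in\{-1,1\}^V.$$

Every choice of signs gives a valid pair, since the alphabets are symmetric. Every member of the group arises from $2^z$ choices, where $z$ is the number of zeros among the $a_i$ and $b_i$. It therefore suffices to fix $a,b$ and show that the sum over $(\xi,\zeta)$ is nonnegative. Passing from $\mathbf x$ to $\mathbf x'$ replaces $\zeta$ by $-\zeta$.

Let $t_f$ be of type (F1), on sites $i$ and $j$. An odd function on $\{-1,1\}^2$ is linear, so

$$t_f(\mathbf x)=A\xi_i\xi_j+B\xi_i\zeta_j+C\zeta_i\xi_j+D\zeta_i\zeta_j .$$

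Each coefficient is a quarter of a mixed difference of the split function, so $A,B,C,D\ge0$. We obtain

$$t_f(\mathbf x)+t_f(\mathbf x')=2A\xi_i\xi_j+2D\zeta_i\zeta_j,$$

$$t_f(\mathbf x)-t_f(\mathbf x')=2B\xi_i\zeta_j+2C\zeta_i\xi_j.$$

If $t_f$ is of type (F2), on site $i$, then $t_f(\mathbf x)=A+B\xi_i\zeta_i$ with $B\ge0$. In this case the sum is the constant $2A$ and the difference is $2B\xi_i\zeta_i$.

It follows that the exponent in (7), including the term $g(\mathbf x)$, is supermodular in $(\xi,\zeta)$. It is also invariant under $(\xi,\zeta)\mapsto(-\xi,-\zeta)$. Under the distribution it defines, every coordinate has mean zero, so the FKG inequality gives $\mathbb E[\xi_k\zeta_l]\ge0$ for all $k,l\in V$. Since $t_e(\mathbf x)-t_e(\mathbf x')$ is a nonnegative combination of such products, the sum is nonnegative. $\blacksquare$

## V. Upper Bounds: proofs of Theorems 3.1 and 3.3

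*Proof of Theorem 3.1:* Lemma 4.1 and $R(1)=1$ give $\Delta_\alpha\ge0$. For $\alpha\ne1$, substituting $\sum pq^{\alpha-1}=R(\alpha)\sum q^\alpha$ in the cross entropy gives

$$H_\alpha(p,q)=H_\alpha(q)-\Delta_\alpha.\tag{8}$$

This also holds at $\alpha=1$, because $R'(1)=\sum(p-q)\log q$. The first inequality in (4) follows by choosing $\eta=\theta_U$, and the second follows from (2). If $p\ne q$, then (2) and (8) give

$$H_\alpha(p)<H_\alpha(p,q)\le H_\alpha(q).$$

The orders $0$ and $\infty$ follow by taking limits. $\blacksquare$

*Proof of Theorem 3.3:* Suppose first that there are no statistics of type (F3). Then $\langle\theta',t\rangle$ is attractive, so by Lemma 4.2 the function $g=\log p_{\theta'}(x_U)$ is attractive. Keep $g$ fixed and move the parameter along the segment from $\theta'$ to $\theta$. By (1) and Theorem 4.3, the expectations of $g$ and of $\exp\{(\alpha-1)g\}$ do not decrease. That is,

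$$\sum p_\theta\log p_{\theta'}\ge\sum p_{\theta'}\log p_{\theta'},\qquad \sum p_\theta\,p_{\theta'}^{\alpha-1}\ge\sum p_{\theta'}^{\alpha}.$$

These inequalities say that $H_\alpha(p_\theta,p_{\theta'})\le H_\alpha(p_{\theta'})$ for $\alpha=1$ and for $\alpha>1$, respectively. This is (5).

In general, add a site $0$ with alphabet $\{-1,1\}$ to both $V$ and $U$. Replace each statistic $t_e(x_i)$ of type (F3) by $x_0t_e(x_i)$, which is of type (F1). The new vector statistic is $t(x_0\mathbf x)$, so the new marginal is $\frac12p_\theta(x_0x_U)$. This change adds $\log2$ to every entropy and cross entropy, so (5) for the new model gives (5) for the original one. Monotonicity at $\alpha=\infty$ follows by taking a limit. $\blacksquare$

We record three consequences. Recall that $P$ *majorizes* $Q$ if, for every $k$, the $k$ largest probabilities of $P$ sum to at least as much as those of $Q$, padding with zeros if necessary. A real function $\mathsf H$ on finitely supported distributions is *Schur-concave* if this implies $\mathsf H(P)\le\mathsf H(Q)$. It is *additive* if $\mathsf H(P\otimes Q)=\mathsf H(P)+\mathsf H(Q)$.

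**Corollary 5.1:** *If $t$ is positively correlated, then $\mathsf H(p)\le\mathsf H(q)$ for every additive Schur-concave $\mathsf H$.*

*Proof:* Jensen [16] proved that if $H_\alpha(P)<H_\alpha(Q)$ for all $\alpha\in[0,\infty]$, then $P^{\otimes n}$ majorizes $Q^{\otimes n}$ for all large $n$. Let $u$ be the distribution of a fair bit. By Theorem 3.1, this result applies to $P=p^{\otimes k}$ and $Q=q^{\otimes k}\otimes u$. Hence $k\mathsf H(p)\le k\mathsf H(q)+\mathsf H(u)$ for every $k$. Divide by $k$ and let $k\to\infty$. $\blacksquare$

The next corollary applies the guessing estimate of [8], [9].

**Corollary 5.2:** *Let $t$ be positively correlated, and let $N(x)$ be the position of $x$ when configurations are listed in nonincreasing order of $q$. For $\rho>0$, $\alpha=1/(1+\rho)$ and $K\ge1$,*

$$\mathbb E_\theta[N(X_U)^\rho]\le e^{\rho H_\alpha(q)},\qquad \Pr\{N(X_U)>K\}\le K^{-\rho}e^{\rho H_\alpha(q)}.$$

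*Proof:* We have $N(x)\le\sum_y(q(y)/q(x))^\alpha$. Since $\alpha\rho=1-\alpha$, this gives $\mathbb E_\theta[N^\rho]\le e^{\rho H_\alpha(p,q)}$. Now use (8) and Markov's inequality. $\blacksquare$

Thus a fixed-length code for $X_U$ can be designed, and its error probability bounded, without knowing any parameter outside $G_U$.

**Corollary 5.3:** *Consider a pair ferromagnet, $\alpha\in[1,\infty]$, and $U\subset W\subset W'\subset V$. Let $\overline H_W$ be the order-$\alpha$ entropy of $X_U$ in the reduced MRF on $G_W$. Then*

$$H_\alpha(p)\le\overline H_{W'}\le\overline H_W\le H_\alpha(q).$$

*If the alphabets are $\{-1,1\}$, let $\underline H_W$ be the order-$\alpha$ entropy of $X_U$ given the event that all spins outside $W$ agree. Then*

$$\underline H_W\le\underline H_{W'}\le H_\alpha(p).$$

*Proof:* Passing to $G_W$ amounts to setting the parameters outside $E_W$ to zero, so the first chain follows from Theorem 3.3. For the second, add the statistic $x_ix_j$ with parameter $\lambda$ for every pair of sites outside $W$. Use Theorem 3.3 to compare this model with the one in which only pairs outside $W'$ are added, and that one with the original. Then let $\lambda\to\infty$. $\blacksquare$

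## VI. Converses: proofs of Theorems 3.2 and 3.4

*Proof of Theorem 3.2:* Put $f=p/q$ and $\ell=\log q$, and let a subscript $s$ refer to the distribution proportional to $q^s$. Then $R(s)=\mathbb E_sf$. The hypothesis therefore says that $\operatorname{cov}_s(f,\ell)\ge0$ for all $s\ge0$.

We first approximate $f$ by a rational-valued function with the same property. Let $d$ be the least nonzero value of $|\ell(x)-\ell(y)|$, with $d=1$ if $\ell$ is constant. For any function $h$ and any $x,y$,

$$|h(x)-h(y)|\,|\ell(x)-\ell(y)|\le\frac{2\|h\|_\infty}{d}\,(\ell(x)-\ell(y))^2.$$

Averaging over independent $x$ and $y$ gives $|\operatorname{cov}_s(h,\ell)|\le(2\|h\|_\infty/d)\operatorname{var}_s(\ell)$. For small $\epsilon>0$, choose a positive rational-valued $\tilde f$ with $\|\tilde f-f-\epsilon\ell\|_\infty\le\epsilon d/2$. Then $\operatorname{cov}_s(\tilde f,\ell)\ge0$ for all $s\ge0$.

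Let $n(x)$ be a multiple of $\tilde f(x)$ with positive integer values, and put $k=n-1$ and $M=\max_xn(x)$. Take two sites, with $U$ consisting of the first. The first takes values $x$ in the given set, and the second takes values $y\in\{1,\dots,M\}$. Use the statistics

$$t_1=\ell(x),\qquad t_2=\mathbf 1\{y\le k(x)\}.$$

The log-partition function is

$$\Phi(s,v)=\log\sum_xq(x)^s+\log\big(M+(e^v-1)\mathbb E_sk\big).$$

For $s,v\ge0$,

$$\frac{\partial^2\Phi}{\partial s\,\partial v}=\frac{Me^v\operatorname{cov}_s(k,\ell)}{\big(M+(e^v-1)\mathbb E_sk\big)^2}\ge0,$$

so $t$ is positively correlated. At $(s,v)=(1,\log(M+1))$ the reduced MRF is $q$. The marginal is proportional to $q(M+Mk)$, and hence to $q\tilde f$. It converges to $p$ as $\epsilon\to0$. $\blacksquare$

To put this construction in the edges-only format of [1], add to $U$ a site with a one-letter alphabet, and regard $t_1$ as the statistic of an edge to that site.

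*Proof of Theorem 3.4:* For $A\subset U$, let $c_A=\mathbb E_\theta\prod_{i\in A}X_i$. Then $p(x)=2^{-|U|}\sum_Ac_A\prod_{i\in A}x_i$. For an integer $k\ge2$,

$$\sum_xp(x)^k=2^{(1-k)|U|}\sum_{A_1\triangle\cdots\triangle A_k=\emptyset}c_{A_1}\cdots c_{A_k}.$$

By Griffiths' inequalities, each $c_A$ is nonnegative and nondecreasing in $\theta$. Hence $H_k(p_\theta)$ is nonincreasing. This is the classical majorant argument of Hardy and Littlewood [18].

Now let $\alpha\notin\{2,3,\dots\}$, and define

$$\psi(z)=\frac{(\cosh z)^\alpha-\cosh z}{\alpha-1}\quad(\alpha\ne1),\qquad \psi(z)=\cosh z\,\log\cosh z\quad(\alpha=1).$$

We claim that $\psi^{(n)}(0)<0$ for some $n\ge2$. On the strip $|\operatorname{Im}z|<\pi/2$ the real part of $\cosh z$ is positive, so $\psi$ is holomorphic there. It has no holomorphic extension to $i\pi/2$. Indeed, as $y\uparrow\pi/2$, neither $(\cos y)^\alpha$ for non-integer $\alpha$ nor $\cos y\log\cos y$ is asymptotic to a constant times an integer power of $\pi/2-y$. The Taylor series of $\psi$ at $0$ thus has radius of convergence exactly $\pi/2$.

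Pringsheim's theorem [19, Thm. IV.6] states that a power series with nonnegative coefficients and finite radius of convergence $r$ is singular at $z=r$. Since $\psi$ is holomorphic at $\pi/2$, some coefficient is negative. As $\psi(0)=\psi'(0)=0$, the claim follows. Fix such an $n$.

Let $U$ consist of spins $x_1,\dots,x_n$, and add spins $w,y_1,\dots,y_{n-1}$ outside $U$. With the convention $y_0=y_n=1$, take

$$\langle\theta,t\rangle=\epsilon\sum_{k=1}^nwx_k+\kappa\sum_{k=1}^ny_{k-1}y_kx_k,\qquad\epsilon,\kappa\ge0.\tag{9}$$

Put $S=\sum_kx_k$, $\chi=\prod_kx_k$, $c=\cosh(\epsilon S)$ and $\tau=\tanh^n\kappa$. When $\prod_k(1+y_{k-1}y_kx_k\tanh\kappa)$ is expanded and summed over $y$, only the empty and full products survive. The marginal on $U$ is therefore proportional to $c\,(1+\tau\chi)$.

Let $\mathsf A$ denote the uniform average over $\{-1,1\}^n$. At $\tau=0$, the derivative of $H_\alpha(p)$ with respect to $\tau$ is

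$$\frac{\alpha}{1-\alpha}\left(\frac{\mathsf A[\chi c^\alpha]}{\mathsf A[c^\alpha]}-\frac{\mathsf A[\chi c]}{\mathsf A[c]}\right)\quad\text{if }\alpha\ne1,$$

$$-\frac{\mathsf A[\chi c\log c]}{\mathsf A[c]}+\frac{\mathsf A[\chi c]\,\mathsf A[c\log c]}{\mathsf A[c]^2}\quad\text{if }\alpha=1.$$

We have $\mathsf A[\chi S^j]=0$ for $j<n$, and $\mathsf A[\chi S^n]=n!$. Thus every $h$ analytic at $0$ satisfies

$$\mathsf A[\chi\,h(\epsilon S)]=h^{(n)}(0)\,\epsilon^n+O(\epsilon^{n+1}).$$

Since $c=1+O(\epsilon^2)$, the derivative in both cases equals

$$-\alpha\,\psi^{(n)}(0)\,\epsilon^n+O(\epsilon^{n+1}),$$

which is positive for small $\epsilon>0$. For such $\epsilon$, raising $\kappa$ from $0$ to a small positive value strictly increases $H_\alpha(p)$. $\blacksquare$

If $(y_1,\dots,y_{n-1})$ is treated as a single site, then (9) is a minimal, positively correlated, pairwise MRF on the complete bipartite graph $K_{2,n}$. Setting $\kappa=0$ deletes that site. So under the exact hypotheses of [1], the subgraph $G_U$ cannot in general be replaced by a larger induced subgraph.

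## VII. Examples

*The twelve-node cycle.* Take the example of [1], an Ising cycle on twelve sites with common parameter $\theta>0$. Let $U=\{1,\dots,k\}$ with $2\le k\le11$, and put $\tau=\tanh\theta$. Summing over the other spins gives

$$p(x)=q(x)\,\frac{1+\tau^{13-k}x_1x_k}{1+\tau^{12}},\qquad R(s)=\frac{1+\tau^{13-k}\tanh^{k-1}(s\theta)}{1+\tau^{12}}.$$

The function $R$ is increasing, as Theorem 3.1 requires. As $\alpha\to\infty$, $\Delta_\alpha$ tends to $\log\frac{1+\tau^{13-k}}{1+\tau^{12}}$, which equals $H_\infty(q)-H_\infty(p)$. Both inequalities in (4) become equalities in this limit.

For $k=3$, the least likely configurations under $q$ are the alternating ones. Every configuration with $x_1=x_3$ has $p(x)>q(x)$. Every other configuration has

$$p(x)=q(x)\,\frac{1-\tau^{10}}{1+\tau^{12}}>q(x)\,\frac{1-\tau}{1+\tau}=\min q.$$

Hence $\min p>\min q$, and $p$ does not majorize $q$. Additivity therefore cannot be dropped from Corollary 5.1.

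*Moment matching can lower a parameter.* Take Ising spins $a,b,c,d,o$. Join each of $c,d$ to each of $a,b,o$ with parameter $J$, where $\cosh2J=2$. Add the edge $\{a,b\}$ with parameter $0$, and let $U=\{a,b,c,d\}$.

The odds that $X_c=X_d$ are $\cosh^32J=8$. With $m=\tanh2J$, so that $m^2=3/4$, we get

$$\mathbb E[X_aX_c]=\tfrac89m,\qquad\mathbb E[X_aX_b]=\tfrac89m^2=\tfrac23.$$

By uniqueness and symmetry, the moment-matching MRF on $G_U$ has a parameter $L$ on $\{a,b\}$ and a common parameter $J^*$ on the other four edges. In this MRF, $X_a=X_b$ has probability $5/6$. Therefore

$$\tfrac56\tanh2J^*=\tfrac89m,\qquad e^{2L}\cosh^22J^*=5.$$

The first equation gives $\tanh^22J^*=64/75$, and the second then gives $e^{2L}=11/15$. So $L<0$. By continuity, $L$ remains negative when the original parameter on $\{a,b\}$ is small and positive. This contradicts the componentwise comparison in [1, Thm. 5.2]. The entropy bounds that [1] derives from it remain valid, by Theorem 3.1.

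## VIII. Discussion

For a positively correlated MRF, the reduced MRF bounds every Rényi entropy of the subfield. By Theorem 3.2, any closed condition on the pair $(p,q)$ that holds for all such MRFs is a consequence of the monotonicity of $R$. For pair ferromagnets and orders $\alpha\ge1$, the reduced MRF gives the first of a nested sequence of bounds that ends at the true entropy.

Two cases of the stronger monotonicity property are not settled here. The first is Theorem 3.3 for $0<\alpha<1$, where $(\alpha-1)\log p_{\theta'}$ need not be attractive. The second is the ferromagnetic Potts model with three or more colors, at order $1$ and at non-integer orders. Theorem 3.4 shows that a proof in either case must use more than Griffiths' inequalities.
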